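# Shuffled DP-SGD Meets the Poisson Moments Accountant with Twice the Noise, and No Smaller Factor Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private SGD is usually run on shuffled data with prescribed batch sizes, while its privacy budget is computed as if the batches were Poisson sampled. The budgets reported in this way can be wrong, and no comparable accountant has been available for shuffling. We prove that doubling the Gaussian noise repairs the mismatch. At every Rényi order $\lambda\ge2$, shuffling with noise $2\sigma$ is at least as private as Poisson sampling with noise $\sigma$. The inequality has no error term. It holds for every noise level, dimension, sample size sequence and number of epochs, with adaptively chosen gradients. The same comparison holds for the integrated $(\epsilon,\delta)$ curve. The factor 2 cannot be lowered at any noise level. The proof rests on an explicit pair of Gaussian mixtures that dominates a shuffled epoch.

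## 1 Introduction

Federated Learning (FL) trains a model on data that stays with its owners. In each round a client computes an update from a batch of its records and sends it to a server. The standard way to protect the records is DP-SGD [1]: clip the gradients, add Gaussian noise, and track the privacy loss with an accountant. The noise can be kept small because an observer does not know which records a round has used.

The standard accountants assume *Poisson sampling*, in which each record joins each batch independently. Implementations mostly *shuffle* the data and cut it into batches of prescribed sizes, as was already acknowledged in [1]. Prescribed sizes are also a design tool in FL. Van Dijk et al. [10] let them increase from round to round in order to reduce communication, and budget the noise with the moment bounds of [1].

Chua et al. [7, 8] showed that the two schemes can have very different privacy. For one epoch of $10^4$ rounds with noise multiplier $0.5$ and $\delta=10^{-6}$, Poisson sampling has $\epsilon<1.96$, whereas shuffling has $\epsilon>10.99$. Their results are lower bounds, so they do not say how much noise makes shuffling safe. Upper bounds are difficult because the other records reveal where the protected record is: it occupies the one position that they leave free.

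**Challenge.** We want a privacy guarantee for shuffled training that keeps the amplification of Poisson sampling, holds at the finite parameters used in practice, and costs as little extra noise as possible.

Our starting point is to split the noise into two independent parts. One hides the gradient of the protected record, and the other hides the vacancy that this record leaves among the others. We show that the vacancy leaks no more than a Gaussian observation of its position. We then show that this observation can be traded for a smaller noise level in Poisson sampling. An equal split gives the factor 2.

Related work is discussed in Appendix A, and all proofs are in Appendix B. Our contributions are as follows.

**A dominating pair for shuffling:** One explicit pair of Gaussian mixtures bounds the whole privacy curve of a shuffled epoch, for all data sets and adaptive updates; see Theorem 1.

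**Poisson accounting at twice the noise:** Every Rényi guarantee of order at least 2 for Poisson sampling with noise $\sigma$ holds for shuffling with noise $2\sigma$. Numerical $(\epsilon,\delta)$ accountants transfer through one additional integration; see Theorem 2.

**Optimality:** With any factor below 2, the Poisson bound can tend to zero while the true privacy loss tends to infinity; see Theorem 3. At a fixed order and large noise, however, shuffling costs asymptotically nothing; see Theorem 4.

## 2 Asynchronous distributed SGD with shuffling

A client holds $N$ records. Its computation consists of *passes*. A pass has $T\ge1$ rounds with sample sizes $s_1,\dots,s_T\ge1$, and leaves $s_0=N-\sum_{i\ge1}s_i\ge0$ records unused. We write $q_i=s_i/N$. The sizes are fixed in advance and may differ between passes. An ordinary epoch is a pass with $s_0=0$.

> **Algorithm 1: Client with shuffled data and noise multiplier $\sigma$**
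>
> For each pass:
> 1. Put the records in a fresh, secret, uniformly random order.
> 2. For $i=1,\dots,T$, take the next $s_i$ records as the batch and send
> $$U_i=u_i(\text{batch})+\mathcal N(0,C^2\sigma^2\mathbf I_d).$$

The function $u_i$ may depend on all earlier outputs and on randomness independent of the client's records and permutations. It does not otherwise depend on records outside the batch. This covers asynchronous FL: broadcast models may be stale or adversarial, provided their contents and timing depend on the client's data only through its earlier outputs.

Let $\perp$ be a blank record, whose gradient is zero. Our only other assumption is that
$$\text{replacing one entry of the batch by }\perp\text{ changes }u_i\text{ by at most }C\text{ in Euclidean norm.}\tag{1}$$

For DP-SGD, $u_i$ is a sum of gradients clipped to norm $C$, so (1) holds for every loss. It also holds for the summed gradients of local SGD steps on convex, $C$-Lipschitz, $\beta$-smooth losses with a common step size at most $2/\beta$, because such steps are nonexpansive.

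## 3 Differential privacy

As in [7, 18], two data sets are *adjacent* if one is obtained from the other by replacing a record by $\perp$. For Poisson sampling this is equivalent to adding or removing a record. For densities $P,Q$, let
$$H_\alpha(P\|Q)=\int(P-\alpha Q)_+,\qquad D_\lambda(P\|Q)=\frac1{\lambda-1}\ln\int P^\lambda Q^{1-\lambda}.$$

**Definition 1.** A mechanism is $(\epsilon,\delta)$-differentially private if $H_{e^\epsilon}(P\|Q)\le\delta$ whenever $P,Q$ are its output laws on adjacent data sets, in either order. The smallest such $\delta$ is its *privacy curve* $\delta(\epsilon)$. It is $(\lambda,R)$-Rényi private if $D_\lambda(P\|Q)\le R$ for all such pairs.

A $(\lambda,R)$-Rényi private mechanism is $(\epsilon,\delta)$-differentially private for every $\delta\in(0,1)$ with [1, 21]
$$\epsilon=R+\frac{\ln(1/\delta)}{\lambda-1}.\tag{2}$$

A pair $(P^*,Q^*)$ *dominates* a mechanism if $H_\alpha(P\|Q)\le H_\alpha(P^*\|Q^*)$ for all $\alpha>0$ and all adjacent data sets, where $Q$ belongs to the data set with the blanked record.

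**Theorem 1.** *Let $\sigma_1,\sigma_2>0$ satisfy $\sigma_1^2+\sigma_2^2=\sigma^2$. Let $e_1,\dots,e_T$ be the standard basis of $\mathbb R^T$ and let $e_0=0$. One pass of Algorithm 1 with noise multiplier $\sigma$ is dominated by*
$$P^*=\sum_{i=0}^Tq_i\,\mathcal N(e_i,\sigma_1^2\mathbf I)\otimes\mathcal N(e_i,\sigma_2^2\mathbf I),\qquad
Q^*=\sum_{i=0}^Tq_i\,\mathcal N(e_i,\sigma_1^2\mathbf I)\otimes\mathcal N(0,\sigma_2^2\mathbf I).$$

The first factor is a noisy hint about the round of the protected record, and it is present under both hypotheses. The second factor carries the record's gradient. The pair depends neither on the dimension nor on the other records.

We now describe the benchmark. Poisson accountants [1, 22, 25] compare $(1-q_i)\mathcal N(0,\sigma^2)+q_i\mathcal N(1,\sigma^2)$ with $\mathcal N(0,\sigma^2)$ in round $i$. Poisson-sampled DP-SGD realizes this pair when the protected record has gradient $C$ and all others have gradient zero. The likelihood ratio of the whole run is
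$$\ell_\sigma=\prod_{\text{all rounds }i}\Big(1-q_i+q_i\,e^{\xi_i/\sigma-1/(2\sigma^2)}\Big),$$
where the $\xi_i$ are independent standard normals. The moments accountant and the numerical accountants evaluate, respectively,
$$R_\lambda(\sigma)=\frac{\ln\mathbb E\,\ell_\sigma^\lambda}{\lambda-1},\qquad \delta^{\rm Poi}_\sigma(u)=\mathbb E(\ell_\sigma-e^u)_+ .$$

Our main theorem bounds shuffling by these quantities.

**Theorem 2.** *Let $\sigma>0$. Run Algorithm 1 with noise multiplier $2\sigma$, for any number of passes and any sample sizes.*

*(a) For every real $\lambda\ge2$, the run is $(\lambda,R_\lambda(\sigma))$-Rényi private.*

*(b) For every $\epsilon\ge0$, its privacy curve satisfies*
$$\int_\epsilon^\infty\delta(u)\,e^u\,du\ \le\ \int_\epsilon^\infty\delta_\sigma^{\rm Poi}(u)\,e^u\,du\tag{3}$$
*and*
$$\delta(\epsilon)\ \le\ \inf_{v<\epsilon}\ \frac1{2(e^\epsilon-e^v)}\int_v^\infty\delta_\sigma^{\rm Poi}(u)\,e^u\,du .\tag{4}$$

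Bound (4) loses little when the Poisson curve decays quickly. Let $k\ge2$ and $v=\epsilon-\ln\frac k{k-1}$. If $\delta_\sigma^{\rm Poi}(u)\le\delta_0e^{-k(u-\epsilon)}$ for $u\ge v$, then (4) gives
$$\delta(\epsilon)\le\tfrac12\big(\tfrac k{k-1}\big)^k\delta_0\le2\delta_0 .$$

The integrals in (3) cannot simply be dropped, whatever constant replaces 2. Indeed, for a full epoch of at least two rounds, $\delta(0)\to1$ as $\sigma\to0$. Poisson sampling may miss the record altogether, so $\delta_\sigma^{\rm Poi}(0)\le1-\prod_i(1-q_i)<1$.

The factor 2 is optimal at every noise level, and also at every integer order.

**Theorem 3.** *Fix $0<c<2$. Either fix $\sigma>0$ and let the integer $\lambda$ tend to infinity, or fix an integer $\lambda\ge2$ and let $\sigma$ tend to zero. One can choose $\delta$ and an epoch of DP-SGD in dimension one, with equal batch sizes, such that:*

- *$R_\lambda(\sigma)\to0$;*
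- *with noise multiplier $c\sigma$, the smallest $\epsilon$ for which the shuffled epoch is $(\epsilon,\delta)$-differentially private satisfies $\epsilon-\frac{\ln(1/\delta)}{\lambda-1}\to\infty$.*

*In particular, by (2), the Rényi loss of order $\lambda$ of the shuffled epoch tends to infinity.*

When the order is fixed and the noise is large, an unequal split in Theorem 1 does better.

**Theorem 4.** *Fix $\lambda\ge2$. As $\sigma\to\infty$, Algorithm 1 with noise multiplier $\sigma$ is $\big(\lambda,(1+O(\sigma^{-2/3}))R_\lambda(\sigma)\big)$-Rényi private. The implied constant depends only on $\lambda$.*

**Parameter selection.** Choose a sample size sequence, for instance an increasing one as in [10], and start a new pass whenever too few unused records remain. Use a Rényi accountant for Poisson sampling, with orders at least 2, to find a $\sigma$ that meets the budget. Then run Algorithm 1 with $2\sigma$. The number of communication rounds is unchanged.

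For example, take 100 epochs of 1000 equal batches, noise multiplier 2 and $\delta=10^{-5}$. For $\sigma=1$ and $\lambda=10$, the binomial expansion shows that each round contributes a factor at most $1+7.92\cdot10^{-5}$ to $\mathbb E\,\ell_\sigma^\lambda$. Hence $R_{10}(1)\le0.88$, and the shuffled run has $\epsilon\le2.16$. Exact composition without amplification gives $\epsilon>30$.

**Variants.** If one permutation is reused for $E$ epochs, Theorem 1 holds with $\sigma_1^2/E$ and $\sigma_2^2/E$ in the pair. With noise multiplier $2\sigma\sqrt E$, Theorem 2 then bounds the whole run by a single Poisson epoch. The upper bounds also hold for replacement of a record, with $C$ taken to be the replacement sensitivity. Both statements are justified at the end of Appendix B.2.

## 4 Conclusion

Twice the noise is sufficient, and in general necessary, for shuffled DP-SGD to satisfy the Poisson moments accountant. Existing accountants can therefore certify training with prescribed batch sizes, including asynchronous FL with increasing sample sizes. Our analysis needs uniform permutations and independent noise of constant variance within a pass. Buffered shuffling and correlated noise are not covered.

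# Appendix

## A Related work

**Shuffled DP-SGD.** The closest work is that of Chua et al. [7, 8]. They obtain lower bounds from a data set in which all other gradients oppose the protected one. Theorem 3 uses their data set and their test based on the largest coordinate. Further limitations and audits appear in [2, 15]. To our knowledge, no earlier upper bound compares adaptive shuffled DP-SGD with Poisson sampling at a constant multiple of the noise for all parameters.

**Amplification by shuffling.** The general theorems of [14, 16] allow adaptivity, but they describe a round by an $(\epsilon_0,\delta_0)$ guarantee. As observed in [7], they help only when a single round is already quite private. The blanket method [3] and its asymptotic analysis [24] treat a fixed local randomizer.

**Other sampling schemes.** For *independent* batches of fixed size, a factor 2 relative to Poisson sampling is known [5, 19]. Independence allows a round-by-round analysis there, which is unavailable within a shuffled epoch.

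In *random allocation*, each record chooses its round independently, so batch sizes are random and the other records reveal nothing. Its Gaussian pair is studied in [9, 11, 12, 17, 20], and comparisons with Poisson sampling appear in [9, 12, 17]. Lemma 2 is the form of that comparison which we need. Appendix J of [11] explains why the allocation analysis does not extend to shuffling with fixed sizes.

**Techniques.** The main new steps are the cancellation argument for Theorem 1 and the inequality of Lemma 1, whose proof uses standard Gaussian interpolation. The comparison of the two directions of Rényi divergence goes back to [22] for Poisson sampling, and for general Gaussian mixtures it also follows from [6]. Our use of Ehrhard's inequality follows [23]. Passing from truncated second moments to tail bounds follows [4].

## B Differential privacy proofs

### B.1 Definitions

We scale so that $C=1$. We write $x^+=x_+$ and $x^-=(-x)_+$. For $\tau\ge0$, let $\Lambda(\tau)$ be the law of $(L_0,\dots,L_T)$, where
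$$L_0=1,\qquad L_i=e^{\sqrt\tau\,\xi_i-\tau/2}\quad(1\le i\le T),$$
with independent standard normals $\xi_i$.

Put $\tau_1=\sigma_1^{-2}$ and $\tau_2=\sigma_2^{-2}$. Relative to $\mathcal N(0,\sigma_1^2\mathbf I)\otimes\mathcal N(0,\sigma_2^2\mathbf I)$, the densities of $P^*$ and $Q^*$ are
$$\sum_{i=0}^Tq_iB_iL_i\quad\text{and}\quad\bar B=\sum_{i=0}^Tq_iB_i,\qquad B\sim\Lambda(\tau_1),\ L\sim\Lambda(\tau_2)\text{ independent}.\tag{5}$$

We use three standard facts.

1. $H_\alpha$ is jointly convex and does not increase under post-processing.
2. If each stage of an adaptive composition is dominated by a fixed pair, for every value of the earlier outputs, then the composition is dominated by the product of these pairs [25].
3. For positive densities, $H_\alpha(Q\|P)=\alpha H_{1/\alpha}(P\|Q)+1-\alpha$. Moreover, Taylor's formula for $x^\lambda$ at $1$ gives
$$e^{(\lambda-1)D_\lambda(P\|Q)}=1+\lambda(\lambda-1)\int_1^\infty\Big(\alpha^{\lambda-2}H_\alpha(P\|Q)+\alpha^{-\lambda-1}H_\alpha(Q\|P)\Big)d\alpha.\tag{6}$$

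By fact 3, a dominating pair bounds $H_\alpha$ and $D_\lambda$ in each of the two directions.

### B.2 Proof of Theorem 1

Let $\mathcal D'$ be obtained from $\mathcal D$ by blanking the *protected* record. The other $N-1$ records are called *common*. Fix $\alpha>0$. By (5), we must bound $H_\alpha$ between the two output laws by
$$\mathbb E\Big(\sum_iq_iB_i(L_i-\alpha)\Big)_+ .\tag{7}$$

**Step 1: one undecided position per batch.** Regard the unused records as batch $0$, which produces no output. Let $I=\{i:s_i>0\}$. Generate the permutation as follows.

1. In each batch $i\in I$, choose a uniformly random position, called its *slot*.
2. Fill all other positions with common records, uniformly without replacement. Let $J$ be the set of the $|I|-1$ remaining common records.
3. Put the protected record in slot $i$ with probability $q_i$. Fill the other slots by a uniformly random bijection $\pi:I\setminus\{i\}\to J$.

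The protected record lands in each position with probability $q_i/s_i=1/N$. Given its position, the common records are uniformly ordered. So the permutation is uniform.

By joint convexity, it suffices to prove (7) conditionally on the first two choices and on all external randomness. We fix these from now on.

**Step 2: splitting the noise.** Given the earlier outputs, let $b_i$ be the value of $u_i$ when slot $i$ is blank. Let $b_i+x_i$ be its value when the slot holds the protected record of $\mathcal D$. Let $b_i+y_{i,j}$ be its value when the slot holds $j\in J$. By (1), $x_i$ and $y_{i,j}$ have norm at most one. Append one coordinate to each of them so that it becomes a unit vector in $\mathbb R^{d+1}$.

Consider the mechanism that releases two conditionally independent Gaussian vectors in round $i$:

- $Y_i$ has covariance $\sigma_1^2\mathbf I$. Its mean is $y_{i,j}$ if the slot holds $j\in J$, and zero otherwise.
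- $Z_i$ has covariance $\sigma_2^2\mathbf I$. Its mean is $x_i$ if the data set is $\mathcal D$ and the slot holds the protected record, and zero otherwise.

Define $U_i$ as $b_i$ plus the first $d$ coordinates of $Y_i+Z_i$. This reproduces Algorithm 1, so it suffices to bound $H_\alpha(P\|Q)$ for the laws $P,Q$ of the transcript $(Y_i,Z_i)_{i\le T}$ under $\mathcal D,\mathcal D'$. All of $b_i,x_i,y_{i,j}$ are functions of the transcript before round $i$.

Let $\varphi_1,\varphi_2$ be the two centered noise densities. For $i\ge1$, define the following functions of the transcript:
$$m_{i,j}=\varphi_1(Y_i-y_{i,j})\,\varphi_2(Z_i),\qquad m_{i,\perp}=\varphi_1(Y_i)\,\varphi_2(Z_i),\qquad L_i=\frac{\varphi_2(Z_i-x_i)}{\varphi_2(Z_i)}.$$
For $i=0$, set them all equal to $1$. Given $(i,\pi)$, the transcript has density
$$Q_{i,\pi}=m_{i,\perp}\prod_{k\ne i}m_{k,\pi(k)}$$
under $\mathcal D'$, and density $L_iQ_{i,\pi}$ under $\mathcal D$. With $g_i=q_i(L_i-\alpha)$, we therefore have
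$$P-\alpha Q=F_+-F_-,\qquad F_\pm=\sum_{i\in I}g_i^\pm\,\operatorname*{avg}_\pi Q_{i,\pi}.\tag{8}$$

If $J$ is empty, there is a single batch, $P/Q=L_1$, and $H_\alpha(P\|Q)$ equals (7). We assume from now on that $J\neq\emptyset$.

**Step 3: fictitious executions.** For any map $\kappa:I\to J$, put
$$M_\kappa=\prod_{i\in I}m_{i,\kappa(i)},\qquad B_i^\kappa=\frac{m_{i,\perp}}{m_{i,\kappa(i)}}.$$
Here $M_\kappa$ is the probability density of the execution in which each slot $i$ holds $\kappa(i)$. The protected record is absent from this execution, and some common record is repeated. We need three properties.

- **(P1)** $B_i^\kappa$ depends on $\kappa$ only through $\kappa(i)$, and $g_i$ does not depend on $\kappa$.
- **(P2)** If $\kappa$ extends a bijection $\pi:I\setminus\{i\}\to J$, then $M_\kappa B_i^\kappa=Q_{i,\pi}$.
- **(P3)** Under $M_\kappa$, the pair $(B^\kappa,L)$ has the law in (5), whatever $\kappa$ is.

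The first two are immediate. For (P3), write $Y_i=y_{i,\kappa(i)}+\sigma_1\zeta_i$ and $Z_i=\sigma_2\zeta_i'$, where $\zeta_i,\zeta_i'$ are fresh standard normal vectors. Then
$$\ln B_i^\kappa=-\sqrt{\tau_1}\,\langle y_{i,\kappa(i)},\zeta_i\rangle-\tau_1/2,\qquad \ln L_i=\sqrt{\tau_2}\,\langle x_i,\zeta_i'\rangle-\tau_2/2 .$$
The vectors $y_{i,\kappa(i)}$ and $x_i$ have unit length and are determined by the past. Conditionally on the past, the two inner products are thus independent standard normals. Induction on $i$ proves (P3).

**Step 4: cancellation.** We construct a function that lies below both $F_+$ and $F_-$.

For $i\ne k$, let $K_{ik}$ be the set of surjections $\kappa:I\to J$ with $\kappa(i)=\kappa(k)$. Restriction to $I\setminus\{i\}$ identifies $K_{ik}$ with the set of bijections $I\setminus\{i\}\to J$. The same holds with $k$ in place of $i$. Define $A_\pm^\kappa=\sum_lg_l^\pm B_l^\kappa$ and
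$$\Gamma=\sum_{i\ne k}\ \operatorname*{avg}_{\kappa\in K_{ik}}\ M_\kappa\,\frac{g_i^+B_i^\kappa\cdot g_k^-B_k^\kappa}{\max(A_+^\kappa,A_-^\kappa)},$$
where the sum is over ordered pairs and $0/0=0$.

We claim that $\Gamma\le F_+$ at every transcript. Fix $i$ with $g_i>0$ and a bijection $\pi:I\setminus\{i\}\to J$. For each $k\ne i$, exactly one $\kappa\in K_{ik}$ extends $\pi$.

By (P1), each $B_l^\kappa$ with $l\ne i$ has the same value for all these extensions; call it $B_l^\pi$. Since $g_i^-=0$, they also share the value $A_-^\kappa=\sum_{l\ne i}g_l^-B_l^\pi$. By (P2), their terms add up to at most
$$g_i^+Q_{i,\pi}\sum_{k\ne i}\frac{g_k^-B_k^\pi}{\sum_{l\ne i}g_l^-B_l^\pi}\ \le\ g_i^+Q_{i,\pi}.$$
Averaging over $\pi$ and summing over $i$ proves the claim. Exchanging the signs and the roles of $i$ and $k$ gives $\Gamma\le F_-$.

By (8), it follows that
$$(P-\alpha Q)_+=F_+-\min(F_+,F_-)\le F_+-\Gamma.$$
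We integrate term by term. Let $A_\pm=\sum_iq_i(L_i-\alpha)^\pm B_i$, with $(B,L)$ as in (5). Properties (P2) and (P3), together with $g_i^+g_i^-=0$, give
$$\int F_+=\mathbb EA_+,\qquad\int\Gamma=\mathbb E\,\frac{A_+A_-}{\max(A_+,A_-)}=\mathbb E\min(A_+,A_-).$$
Hence $H_\alpha(P\|Q)\le\mathbb E(A_+-A_-)_+$, which is (7). ∎

**The two variants.** Suppose each batch $i\ge1$ is used in $E$ rounds. Define $m_{i,j}$, $m_{i,\perp}$ and $L_i$ as products over those rounds. Then (8), (P1) and (P2) are unchanged, and (P3) holds with $E\tau_1$ and $E\tau_2$. Step 4 uses nothing else.

For replacement adjacency, let one of the two differing records play the role of $\perp$ in Step 2.

### B.3 Three comparison lemmas

Let $\mathcal F$ be the class of twice continuously differentiable functions $f$ on $(0,\infty)$ for which $f''$ is nonnegative, nondecreasing and bounded by a polynomial. It contains $x^\lambda$ for $\lambda\ge2$. If $f\in\mathcal F$ and $a>0$, then $x\mapsto f(ax)$ is also in $\mathcal F$. For a vector $p=(p_0,\dots,p_T)$, we write $\|p\|^2=\sum_{i\ge1}p_i^2$, omitting index $0$.

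The first lemma absorbs the hint about the position into the noise level.

**Lemma 1.** *Let $B,L$ be as in (5) and let $L'\sim\Lambda(\tau_1+\tau_2)$. For $f\in\mathcal F$,*
$$\mathbb E\Big[\bar B\,f\Big(\sum_iq_iB_iL_i/\bar B\Big)\Big]\le\mathbb E f\Big(\sum_iq_iL_i'\Big).$$
*For $f(x)=x^\lambda$, the right side exceeds the left by at least $\binom\lambda2\tau_1\|q\|^2$.*

**Proof.** For $0\le t\le\tau_1$, take independent $B\sim\Lambda(t)$ and $L\sim\Lambda(\tau_1+\tau_2-t)$. Put
$$p_i=q_iB_i/\bar B,\qquad S=\sum_{i=0}^Tp_iL_i,\qquad\Psi=\bar Bf(S),\qquad G(t)=\mathbb E\Psi.$$
We must show that $G(\tau_1)\le G(0)$.

The laws $\Lambda(t)$ are those of geometric Brownian motion, whose generator is $\frac12\sum_{i\ge1}x_i^2\partial_i^2$. Direct differentiation gives
$$B_i^2\,\partial_{B_i}^2\Psi=\bar B\,p_i^2(L_i-S)^2f''(S),\qquad L_i^2\,\partial_{L_i}^2\Psi=\bar B\,p_i^2L_i^2f''(S).$$
Since $0<S\le\max_iL_i$, these expressions are polynomially bounded in $(B,L)$. So are $\Psi$, $B_i\partial_{B_i}\Psi$ and $L_i\partial_{L_i}\Psi$. We may therefore differentiate under the expectation. With $h(x)=xf''(x)$, which is nonnegative and nondecreasing, we get
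$$G'(t)=\tfrac12\,\mathbb E\Big[\bar B\,h(S)\sum_{i\ge1}p_i^2\,(S-2L_i)\Big].\tag{9}$$

Condition on $B$. Let $c_i=\mathbb E_L[h(S)L_i]$ and $\bar c=\sum_{i\ge0}p_ic_i=\mathbb E_L[h(S)S]$. We show that the $c_i$ are ordered like the numbers $w_0=0$ and $w_i=p_i$ for $i\ge1$.

- For $i\ge1$, we have $c_i-c_0=\mathbb E_L[h(S)(L_i-1)]\ge0$, because $h(S)$ is nondecreasing in $L_i$ and $\mathbb EL_i=1$.
- For $i,j\ge1$ with $p_i\ge p_j$, let $S'$ be $S$ with $L_i$ and $L_j$ exchanged. Then $S-S'=(p_i-p_j)(L_i-L_j)$, and exchangeability gives
$$c_i-c_j=\tfrac12\mathbb E_L\big[(h(S)-h(S'))(L_i-L_j)\big]\ge0.$$

Thus $\sum_{i,j}p_ip_j(w_i-w_j)(c_i-c_j)\ge0$, that is, $\sum_{i\ge1}p_i^2c_i\ge\|p\|^2\,\bar c$. Substituting in (9) yields
$$G'(t)\le-\tfrac12\,\mathbb E\big[\bar B\,\|p\|^2\,\bar c\big]\le0.$$

For $f(x)=x^\lambda$, Jensen's inequality gives $\bar c=\lambda(\lambda-1)\mathbb E_LS^\lambda\ge\lambda(\lambda-1)$. Since $\mathbb E\bar B=1$, it also gives $\mathbb E[\bar Bp_i^2]\ge(\mathbb E[\bar Bp_i])^2=q_i^2$. Hence $G'(t)\le-\binom\lambda2\|q\|^2$. ∎

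The second lemma passes from one participation per pass to Poisson sampling.

**Lemma 2.** *For $L\sim\Lambda(\tau)$ and $f\in\mathcal F$,*
$$\mathbb Ef\Big(\sum_{i=0}^Tq_iL_i\Big)\le\mathbb Ef\Big(\prod_{i=1}^T(1-q_i+q_iL_i)\Big).$$

**Proof.** The variables $X_i=q_i(L_i-1)$ are independent and centered, and any sum of distinct ones exceeds $-1$. We prove by induction on $n$ that
$$\mathbb Ef\Big(1+\sum_{i=1}^nX_i\Big)\le\mathbb Ef\Big(\prod_{i=1}^n(1+X_i)\Big)\qquad\text{for all }f\in\mathcal F.$$
The case $n=1$ is an equality. For $n>1$, put $X=X_n$ and $Y=\sum_{i<n}X_i$. Convexity of $f$ gives
$$f\big((1+X)(1+Y)\big)\ge f(1+X+Y)+XYf'(1+X+Y).$$
Since $X$ and $Y$ are independent and centered, the last term has the same expectation as
$$XY\big[f'(1+X+Y)-f'(1+X)-f'(1+Y)+f'(1)\big].$$
This is nonnegative because $f'$ is convex. So $\mathbb Ef(1+X+Y)\le\mathbb Ef((1+X)(1+Y))$. Now condition on $X$ and apply the induction hypothesis to $x\mapsto f((1+X)x)$. ∎

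The third lemma handles the reverse order of the two data sets. Let $\Phi$ be the standard normal distribution function and $\gamma$ the standard Gaussian measure on $\mathbb R^n$. Ehrhard's inequality [13] states that, for convex sets $K,K'$ of positive measure and $a\in(0,1)$,
$$\Phi^{-1}\big(\gamma(aK+(1-a)K')\big)\ge a\,\Phi^{-1}(\gamma(K))+(1-a)\,\Phi^{-1}(\gamma(K')).$$

**Lemma 3.** *Let $\ell=e^{F(Z)}$, where $F:\mathbb R^n\to\mathbb R$ is convex, $Z\sim\gamma$ and $\mathbb E\ell=1$. For every $\alpha\ge1$,*
$$\mathbb E(1-\alpha\ell)_+\le\mathbb E(\ell-\alpha)_+.$$

**Proof.** For $\alpha=1$ the two sides are equal, so let $\epsilon=\ln\alpha>0$. Define
$$k(x)=(x-\alpha)_+-(1-\alpha x)_+,\qquad\tilde k(x)=k(x)+1-x=\min(1,\alpha x)-\min(\alpha,x).$$
We must show that the common value $\mathbb Ek(\ell)=\mathbb E\tilde k(\ell)$ is nonnegative.

Let $\psi(x)=\inf\{t:\gamma(F\le t)\ge\Phi(x)\}$. For a standard normal $\xi$, the variable $\psi(\xi)$ has the law of $F(Z)$. The function $\psi$ is finite and nondecreasing. Ehrhard's inequality, applied to the sublevel sets of $F$, shows that it is convex.

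If $\psi\ge-\epsilon$ everywhere, then $(1-\alpha\ell)_+=0$ almost surely and we are done. Otherwise $\psi$ is nonconstant, because $\mathbb E\ell=1$, and hence unbounded above. So there are $x_1<x_2$ with $\psi(x_1)=-\epsilon$ and $\psi(x_2)=\epsilon$. Let $\psi_0$ be the affine function through these two points. Then
$$\psi_0\le\psi\le-\epsilon\ \text{ on }(-\infty,x_1],\qquad-\epsilon\le\psi\le\psi_0\le\epsilon\ \text{ on }[x_1,x_2],\qquad\epsilon\le\psi_0\le\psi\ \text{ on }[x_2,\infty).$$

Both $k$ and $\tilde k$ are nondecreasing on $(0,1/\alpha]$, nonincreasing on $[1/\alpha,\alpha]$, and nondecreasing on $[\alpha,\infty)$. Replacing $\psi$ by $\psi_0$ therefore increases neither expectation. Write $e^{\psi_0(\xi)}=mW$, where $W=e^{b\xi-b^2/2}$ and $m,b>0$. We obtain
$$\mathbb Ek(\ell)\ge\max\big\{\mathbb Ek(mW),\ \mathbb E\tilde k(mW)\big\}.$$

For $u,v>0$, a Gaussian change of measure gives
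$$\mathbb E\min(u,vW)=\sqrt{uv}\;\omega(\ln(v/u)),\qquad\omega(t)=e^{-b^2/8}\,\mathbb Ee^{-|b\xi+t|/2}.$$
The function $\omega$ is a convolution of even log-concave functions, so it is even and nonincreasing in $|t|$. Consequently
$$\mathbb E\tilde k(mW)=\sqrt{\alpha m}\,\big[\omega(\ln m+\epsilon)-\omega(\ln m-\epsilon)\big]$$
is nonnegative for $m\le1$ and vanishes at $m=1$. For $m\ge1$, monotonicity of $k$ gives $\mathbb Ek(mW)\ge\mathbb Ek(W)=\mathbb E\tilde k(W)=0$. ∎

### B.4 Proof of Theorem 2

Apply Theorem 1 to each pass with $\sigma_1^2=\sigma_2^2=2\sigma^2$. These variances add up to $(2\sigma)^2$, and $\tau_1+\tau_2=1/\sigma^2$. By composition, the run is dominated by the product $(\mathbf P,\mathbf Q)$ of the resulting pairs. Let $\ell^*=\mathbf P/\mathbf Q$. Expectations involving $\ell^*$ are taken under $\mathbf Q$.

**Forward direction.** Under $\mathbf Q$, the ratio $\ell^*$ is a product of independent factors, one per pass. By (5), the left side of Lemma 1 is the expectation of $f$ at one such factor. Lemmas 1 and 2 bound it by the expectation of $f$ at the corresponding factor of $\ell_\sigma$. Since $\mathcal F$ is closed under rescaling the argument, we can replace the factors one at a time, conditioning on the others. This gives
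$$\mathbb Ef(\ell^*)\le\mathbb Ef(\ell_\sigma)\qquad\text{for all }f\in\mathcal F.\tag{10}$$
The inequality extends to $f(x)=(x-\beta)_+^2$ for $\beta>0$. Indeed, this function is the increasing limit, as $\eta\downarrow0$, of the members $\eta^{-1}\int_\beta^{\beta+\eta}(x-t)_+^2\,dt$ of $\mathcal F$.

**Reverse direction.** Condition on the first Gaussian vector of every pass. The remaining coordinates are independent centered Gaussians under $\mathbf Q$. As a function of them, $\ell^*$ is a product of sums $\sum_ip_iL_i$. It has mean one, and its logarithm is convex. Applying Lemma 3 conditionally and averaging yields
$$H_\alpha(\mathbf Q\|\mathbf P)\le H_\alpha(\mathbf P\|\mathbf Q)=\mathbb E(\ell^*-\alpha)_+\qquad(\alpha\ge1).\tag{11}$$
Since $\alpha^{\lambda-2}\ge\alpha^{-\lambda-1}$ for $\alpha\ge1$, formula (6) then gives
$$D_\lambda(\mathbf Q\|\mathbf P)\le D_\lambda(\mathbf P\|\mathbf Q).\tag{12}$$
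Both (11) and (12) hold for any split of the noise.

**Part (a).** Take $f(x)=x^\lambda$ in (10) to get $D_\lambda(\mathbf P\|\mathbf Q)\le R_\lambda(\sigma)$. By (12), the same bound holds in the other direction.

**Part (b).** By (11), $\delta(u)\le\mathbb E(\ell^*-e^u)_+$ for $u\ge0$. For every real $v$ and $x>0$,
$$\int_v^\infty(x-e^u)_+\,e^u\,du=\tfrac12(x-e^v)_+^2 .$$
So (10) with $f(x)=(x-e^\epsilon)_+^2$ proves (3). For $v<\epsilon$, we also have
$$(x-e^\epsilon)_+\le\frac{(x-e^v)_+^2}{4(e^\epsilon-e^v)}.$$
Taking expectations at $x=\ell^*$ and applying (10) proves (4). ∎

### B.5 Proof of Theorem 3

Fix $\rho$ with $\max(1/2,c^2/4)<\rho<1$, and set
$$\theta=\frac1{c\sigma},\qquad h=2\rho\theta\lambda,\qquad T=\lceil e^{\theta h}\rceil .$$
Then $h>2\theta$. Use $T$ equal batches, so that $q_i=1/T$. In both limits, $\theta^2\lambda$ tends to infinity faster than $\ln\lambda$ and $\ln(1+h)$.

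**The Poisson bound.** Put $\eta=\lambda e^{\lambda/(2\sigma^2)}/T$. Then $\eta\le\lambda\exp(-2\theta^2\lambda(\rho-c^2/4))\to0$. For $\eta<1$, one round contributes to $\mathbb E\ell_\sigma^\lambda$ the factor
$$\sum_{k=0}^\lambda\binom\lambda kT^{-k}(1-1/T)^{\lambda-k}e^{k(k-1)/(2\sigma^2)}\le1+\frac\lambda T\sum_{k\ge2}\eta^{k-1}.$$
Hence $R_\lambda(\sigma)\le2\eta/(1-\eta)\to0$.

**The shuffled epoch.** Following [7], take linear losses for which every common record has gradient $-1$ and the protected record has gradient $+1$. After a shift and a rescaling, the two output laws are
$$P=\frac1T\sum_i\mathcal N(2\theta e_i,\mathbf I),\qquad Q=\frac1T\sum_i\mathcal N(\theta e_i,\mathbf I).$$
Let $\mathcal E$ be the event that some coordinate exceeds $h$. For $x\ge0$, we have $\frac{e^{-x^2/2}}{3(1+x)}\le\Phi(-x)\le e^{-x^2/2}$. Therefore
$$Q(\mathcal E)\le\Phi(\theta-h)+T\,\Phi(-h)\le3e^{\theta h-h^2/2}$$
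and
$$P(\mathcal E)\ge\Phi(2\theta-h)\ge2\delta,\qquad\text{where }\ \delta=\frac{e^{-(h-2\theta)^2/2}}{6(1+h)}.$$

An $(\epsilon,\delta)$ guarantee thus requires $e^\epsilon\ge\delta/Q(\mathcal E)$. By the choice of $h$,
$$(\lambda-1)\Big(\frac{h^2}2-\theta h\Big)-\frac\lambda2(h-2\theta)^2=2\theta^2\lambda(1-\rho)(\rho\lambda-1).$$
For $\lambda\ge2$, we have $\frac{\rho\lambda-1}{\lambda-1}\ge2\rho-1$ and $\frac\lambda{\lambda-1}\le2$. It follows that
$$\epsilon-\frac{\ln(1/\delta)}{\lambda-1}\ \ge\ \frac\lambda{\lambda-1}\ln\delta-\ln Q(\mathcal E)\ \ge\ 2\theta^2\lambda(1-\rho)(2\rho-1)-2\ln(1+h)-\ln108 .$$
The right side tends to infinity. ∎

### B.6 Proof of Theorem 4

All implied constants depend only on $\lambda$. Let $W=e^{\sqrt\tau\xi-\tau/2}$ with $\tau\le1$. Then $\mathbb E(W-1)^2=\tau+O(\tau^2)$ and $\mathbb E(W-1)^3=O(\tau^2)$. Also $\mathbb E|W-1|^r=O(\tau^2)$ for $r=4$ and $r=\max(4,\lambda)$.

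For $x\ge-1$, the cubic Taylor polynomial of $(1+x)^\lambda$ has remainder $O(x^4+|x|^{\max(4,\lambda)})$. Hence, uniformly in $q_i\in(0,1]$,
$$\mathbb E(1-q_i+q_iW)^\lambda=1+\binom\lambda2q_i^2\big(\tau+O(\tau^2)\big).\tag{13}$$

Apply Theorem 1 with $\sigma_1^2=\sigma^{4/3}$ and $\sigma_2^2=\sigma^2-\sigma^{4/3}$. Then $\tau_2=\sigma^{-2}(1+O(\sigma^{-2/3}))$, and $\tau=\tau_1+\tau_2$ satisfies $\tau^2=O(\sigma^{-8/3})$. Combine the second assertion of Lemma 1 with Lemma 2 and (13), and use $\|q\|\le1$. For one pass this gives
$$e^{(\lambda-1)D_\lambda(P^*\|Q^*)}\le1+\binom\lambda2\|q\|^2\big(\tau-\tau_1+O(\tau^2)\big),$$
and so
$$D_\lambda(P^*\|Q^*)\le\frac{\lambda\|q\|^2}{2\sigma^2}\big(1+O(\sigma^{-2/3})\big).$$
By (13) with $\tau=\sigma^{-2}$, the same pass contributes $\frac{\lambda\|q\|^2}{2\sigma^2}(1+O(\sigma^{-2}))$ to $R_\lambda(\sigma)$. Summing over the passes, and using (12) for the reverse direction, completes the proof. ∎
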